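# Bounds on the gain from observed factors in rotation-equivariant estimation of large normal covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much $q$ observed factors add to the estimation of a $p\times p$ covariance matrix once the sample eigenvalues are shrunk optimally. The data are normal, the error covariance matrix is well conditioned, and the loss is the squared Frobenius norm divided by $p$. The competitors are all estimators that are equivariant under rotations of the responses.

For the precision matrix, with any sample size $n$ and any loadings, no competitor improves on the eigenvalue shrinkage oracle, which ignores the factors, by more than order $(q/p)\log\{2+(n+p)/q\}$. For $p\asymp n$, the same bound plus $(\log p)^4/p$ holds for the error covariance matrix, and for the full covariance matrix if its factor part has bounded operator norm. In this setting the order $q/p$ is attained for $q\le p$, so the largest gain vanishes if and only if $q=o(p)$.

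For $p\asymp n$ and a fixed number of possibly pervasive factors, we find the optimal equivariant risk to first order, averaged locally over the factor covariance. It is attained by an explicit estimator that does not use the factor values.

*Key words and phrases:* Covariance matrix, equivariance, factor model, high dimension, nonlinear shrinkage, risk function.

## 1 Background and outline

### 1.1 Background (1); eigenvalue shrinkage

- Consider estimating $\Sigma_{11}=\mathrm{Cov}(y_i)$, $y_i\in\mathbb R^p$. A rotation-equivariant function of the sample covariance matrix $\hat\Sigma_{11}$ keeps its eigenvectors $u_i$. It therefore cannot beat the *oracle* whose eigenvalues are $u_i^T\Sigma_{11}u_i$.

- This oracle is the usual benchmark for shrinkage estimators.
  - Ledoit and Péché (2011) found its limit, and Ding, Li and Yang (2024) give finer results.
  - Lam (2016) and Ledoit and Wolf (2020) attain it asymptotically.
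  - Yekutieli et al. (2026) study the best equivariant rule in finite samples.

### 1.2 Background (2); observed factors

- Given factors $x_i\in\mathbb R^q$, Ikeda and Kubokawa (2015) split $\hat\Sigma_{11}$ into $\hat F=\hat\Sigma_{12}\hat\Sigma_{22}^{-1}\hat\Sigma_{21}$ and $\hat\Sigma_{11.2}=\hat\Sigma_{11}-\hat F$, and shrink the two parts separately:
$$\hat\Sigma(\gamma,\beta)=\gamma\hat\Sigma_{11.2}+(1-\gamma)\Lambda(\hat\Sigma_{11.2})+\beta\hat F+(1-\beta)\Lambda(\hat F).\tag{1.1}$$
We take their spherical target $\Lambda(A)=p^{-1}\mathrm{tr}(A)I$. In their simulations, (1.1) usually beats linear shrinkage without factors.

- The estimator (1.1) is equivariant, but in general it does not commute with $\hat\Sigma_{11}$. The argument of Section 1.1 thus fails as soon as one factor is observed, because the factors can be used to change the eigenvectors.

- The closest earlier results compare particular estimators or prescribe the eigenvectors.
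  - Fan, Liao and Mincheva (2013) and Li et al. (2018) compare convergence rates with known and estimated factors when the error covariance is sparse.
  - Lam (2016), in factor models, and Karamikabir and Arashi (2026), in regression, compare with oracles built on sample eigenvectors.

### 1.3 The question and the results

- **Question.** By how much can an arbitrary equivariant estimator that uses the factors beat the oracle that ignores them? We know of no earlier bound.

- We work under normality, with a well-conditioned error covariance that need not be sparse.
  - For $p\asymp n$ and a bounded factor part, the largest gain is $q/p$ up to logarithms (Theorems 2.2 and 4.1).
  - For the precision matrix, the upper bound on the gain needs neither of these two restrictions (Theorem 2.1).
  - For $p\asymp n$ and a fixed number of pervasive factors, an estimator based on the responses alone is optimal to first order in a locally averaged sense (Theorem 3.2).

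- The main tool is a deterministic inequality. If no rotation fixing an $r$-dimensional subspace improves the alignment of a matrix $M$ with a matrix $S$, then $M$ is close to a monotone function of $S$. The squared distance is of order $r$ times a logarithm (Lemma A.1). All proofs are in the Appendix.

## 2 Equivariant estimators and their MSE

### 2.1 Factor model

- Let $(y_i,x_i)$, $i=1,\dots,N$, be i.i.d. normal, with $q\ge1$. Removing the means by an orthogonal transformation leaves $n=N-1$ independent columns,
$$Y=BX+\mathcal E.$$
The columns of $X$ are $N_q(0,\Sigma_{22})$ with $\Sigma_{22}\succ0$. Those of $\mathcal E$ are $N_p(0,D)$ and are independent of $X$.

- Put
$$\omega=(D,B,\Sigma_{22}),\qquad F=B\Sigma_{22}B^T,\qquad \Sigma_{11}=D+F,\qquad\tau=p^{-1}\mathrm{tr}F.$$

- For a constant $\kappa\ge2$ we use the following assumptions.

  (B1) $I\preceq D\preceq\kappa I$. The lower bound only fixes the unit.

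  (B2) $\kappa^{-1}\le p/n\le\kappa$ and $p\ge2$.

  (B3) $\tau\le\kappa$. This allows pervasive factors, for which $F$ has eigenvalues of order $p$.

- We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_1$ for the Frobenius, operator and trace norms. Unless stated otherwise, constants $C,c>0$ depend only on $\kappa$.

### 2.2 Equivariant estimators and the oracle

- A symmetric matrix-valued estimator $\delta(Y,X)$ is *equivariant* if
$$\delta(OY,X)=O\,\delta(Y,X)\,O^T\quad\text{for all orthogonal }O.$$
This class contains (1.1), with fixed or plug-in weights. No smoothness or computability is required.

- For a target $\Theta\in\{\Sigma_{11},\Sigma_{11}^{-1},D,D^{-1}\}$, the MSE is
$$R(\omega,\delta;\Theta)=p^{-1}E\|\delta-\Theta\|^2.$$

- Let $0\le h\le n/2$ be an integer. Split $Y=(Y_1,Y_2)$, where $Y_2$ has $h$ columns, and split $X$ and $\mathcal E$ likewise. Let $S=Y_1Y_1^T$ have spectral projections $P_j$, and define
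$$\mathcal PA=\sum_j\frac{\mathrm{tr}(P_jA)}{\mathrm{tr}P_j}P_j,\qquad R_h^{or}(\omega;\Theta)=p^{-1}E\|\Theta-\mathcal P\Theta\|^2.$$

- The map $\mathcal P$ is the orthogonal projection onto the matrices $f(S)$. Thus $R^{or}_0$ is the risk of the oracle of Section 1.1, with its eigenvalues averaged over $\ker S$. Positive $h$ is needed only in Section 3.

### 2.3 Lower bounds of the risk function

**Theorem 2.1.** *Assume (B1), and let $\Theta$ be $\Sigma_{11}^{-1}$ or $D^{-1}$. For all $n,p,q,h,B,\Sigma_{22}$ and every equivariant $\delta$,*
$$R(\omega,\delta;\Theta)\ge R_h^{or}(\omega;\Theta)-C\,\frac{q+h}{p}\log\Big(2+\frac{\kappa(n+p)}{q+h}\Big),$$
*where $C$ is an absolute constant.*

For the covariance matrices, put
$$\varepsilon_h=\frac{q+h}{p}\log\Big(2+\frac p{q+h}\Big)+\frac{\log^4p}{p}.$$

**Theorem 2.2.** *Assume (B1) and (B2). For all $q,h,B,\Sigma_{22}$ and every equivariant $\delta$,*
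$$R(\omega,\delta;D)\ge R_h^{or}(\omega;D)-C\varepsilon_h,$$
$$R(\omega,\delta;\Sigma_{11})\ge R_h^{or}(\omega;\Sigma_{11})-C(\varepsilon_h+\tau+\tau^2).$$

- The bounds hold for every pair $(\omega,\delta)$. So $\delta$ may be tuned to all rotation invariants of the true parameter, as the optimal weights in (1.1) are.

- The proofs also allow $\delta$ to use the true loadings, provided $\delta(OY,X,OB)=O\delta(Y,X,B)O^T$.

- If $\|F\|_{op}\le\kappa$, then $\tau+\tau^2\le C\varepsilon_h$. Also, $\tau\to0$ whenever $q=o(p)$ and $\mathrm{tr}\,\Sigma_{11}^2=O(p)$, since $(\mathrm{tr}F)^2\le q\,\mathrm{tr}F^2$. The condition on $\mathrm{tr}\,\Sigma_{11}^2$ is (A4) of Ikeda and Kubokawa.

## 3 Construction of an estimator without the factors

### 3.1 The estimator

- In this section $n\ge4$, $q\le\min(p,n/2)$ and $h=\lfloor\sqrt n\rfloor$. Let $s_i,u_i$ be the eigenvalues and eigenvectors of $S$, in decreasing order. Put
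$$S_q=\frac1{n-h}\sum_{i\le q}s_iu_iu_i^T,\qquad Q=I-\sum_{i\le q}u_iu_i^T,$$
$$\hat\Sigma^\circ=S_q+Q\,\mathcal P(Y_2Y_2^T/h).\tag{3.1}$$

- This is the sample-splitting estimator of Abadir, Distaso and Žikeš (2014) and Lam (2016), with the leading $q$ eigenvalues left unshrunk. It uses the number of factors but not their values.

### 3.2 Optimality

**Theorem 3.1.** *Assume (B1) and (B2). For every equivariant $\delta(Y,X)$,*
$$R(\omega,\hat\Sigma^\circ;\Sigma_{11})\le R(\omega,\delta;\Sigma_{11})+C(\varepsilon_h+\tau+\tau^2).$$

For pervasive factors $\tau$ is not small, and an equivariant estimator could have the true $\Sigma_{22}$ built in. We therefore average over nearby values of $\Sigma_{22}$. For a positive definite $q\times q$ matrix $K$, put $\omega_K=(D,B,\Sigma_{22}^{1/2}K^{-1}\Sigma_{22}^{1/2})$. Define
$$R^*(\omega)=R_h^{or}(\omega;D)+\frac{(\mathrm{tr}F)^2+\mathrm{tr}F^2+2\,\mathrm{tr}F\,\mathrm{tr}D}{np}.\tag{3.2}$$

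**Theorem 3.2.** *Assume (B1)–(B3), fix $q$, and let $p\to\infty$. Fix a $C^1$ probability density $\pi$ with finite Fisher information and compact support in the positive definite $q\times q$ matrices. Uniformly in $\omega$ and in equivariant $\delta(Y,X)$,*

*(i)* $\;R(\omega,\hat\Sigma^\circ;\Sigma_{11})=R^*(\omega)+O(p^{-1/2})$;

*(ii)* $\;\displaystyle\int R(\omega_K,\delta;\Sigma_{11})\pi(K)\,dK\ge\int R^*(\omega_K)\pi(K)\,dK-O(p^{-1/2}\log p)$.

- The support of $\pi$ can be an arbitrarily small fixed neighbourhood of $I_q$.

- Write $a_j=p^{-1}\mathrm{tr}\,\Sigma_{11}^j$ and $b_1=p^{-1}\mathrm{tr}D$. The fraction in (3.2) equals $(p/n)(a_1^2-b_1^2)+a_2/n+O(n^{-1})$. These terms also appear in the risk expansion of Ikeda and Kubokawa for $\beta=1$. By (ii), no equivariant use of the factors removes them on average.

## 4 An example attaining the order $q/p$

- Let $\Pi$ be a projection of rank $q$, let $0<\theta\le1$, and take
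$$\Sigma_{22}=I,\qquad D=2I-\Pi,\qquad BB^T=(1+\theta)\Pi.\tag{4.1}$$
Then $\Sigma_{11}=2I+\theta\Pi$. For small $\theta$ the responses say little about $\Pi$, whereas $\hat\Sigma_{12}$ remains informative.

- Let $\mathcal G$ be the supremum of $R_0^{or}(\omega;\Theta)-R(\omega,\delta;\Theta)$ over all equivariant $\delta$ and all $\omega$ satisfying (B1) and $\|F\|_{op}\le\kappa$.

**Theorem 4.1.** *Assume (B2), $q\le p$, and $p\ge p_0(\kappa)$. For each of the four targets,*
$$c\,\frac qp\le\mathcal G\le C\Big\{\frac qp\log\Big(2+\frac pq\Big)+\frac{\log^4p}p\Big\}.$$
*In particular, as $p\to\infty$, $\mathcal G\to0$ if and only if $q/p\to0$.*

## 5 Conclusion

### 5.1 Remarks

- We do not know whether the logarithms are necessary.
- Normality and equivariance are both used. Diagonal targets and thresholding exploit a preferred basis and are not covered.
- For inverse matrices we use the Frobenius loss, not the loss $p^{-1}\mathrm{tr}[(\delta\Sigma_{11}-I)^2]$ in the tables of Ikeda and Kubokawa.

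### 5.2 Summary

- Under (B1) and (B2), with a bounded factor part, observed factors can improve on the oracle at first order only when their number is proportional to $p$.
- Under (B1)–(B3), with fixed $q$, the estimator (3.1) is at least as good as (1.1) in first-order, locally averaged risk. In this sense the advantage of (1.1) over linear shrinkage does not require observing the factors.

## Appendix: Proofs

We use the following bound, and the moment bounds it implies, without further mention (Davidson and Szarek, 2001). If a $p\times m$ matrix $Z$ has i.i.d. $N_p(0,\Sigma)$ columns, then
$$P\{\|Z\|_{op}>\|\Sigma\|_{op}^{1/2}(\sqrt p+\sqrt m+t)\}\le e^{-t^2/2}.$$

### A.1 A matrix inequality

Matrices with a low-rank commutator are known to have off-diagonal blocks of logarithmic numerical rank (Beckermann and Townsend, 2017). The next lemma combines a low-rank commutator with a positivity condition to control the whole matrix.

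**Lemma A.1.** *Let $S\succeq0$ have simple nonzero eigenvalues $s_1>\dots>s_d$. Let the integer $r\ge1$ and the number $\rho\ge e$ satisfy*
$$s_r\le\rho\,(s_{k-r}-s_{k+r})\qquad(r<k\le d-r).\tag{A.1}$$
*Let $0\preceq M\preceq I$, and let $\mathcal C$ be a subspace of dimension at most $r$. Suppose that, for every orthogonal $O$ fixing $\mathcal C$ pointwise,*

*(a) $\mathrm{tr}(MOSO^T)\ge\mathrm{tr}(MS)$;*

*(b) $OSO^T=S$ implies $OMO^T=M$.*

*Then there is $f:[0,\infty)\to[0,1]$, nonincreasing on $(0,\infty)$ and determined by $(M,S,\mathcal C)$, such that $\|M-f(S)\|^2\le Cr\log\rho$. The constant $C$ is absolute.*

*Proof.* **Step 1: reduction to partial sums.** By (b), $\mathcal V=\ker S\cap\mathcal C^\perp$ is invariant under $M$, and $M$ is a scalar on it. Take this scalar as $f(0)$, with $f(0)=0$ if $\mathcal V=\{0\}$. Restrict to $\mathcal V^\perp$, whose dimension is $p'\le d+r$.

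Write $A=I-M$ in an eigenbasis $u_1,\dots,u_{p'}$ of $S$, in decreasing order. Let $\alpha_1\ge\dots\ge\alpha_{p'}$ be the eigenvalues of $A$, and put $\Delta_k=\sum_{i\le k}(\alpha_i-A_{ii})$. Since $\Delta_{p'}=0$, summation by parts gives
$$\Big\|A-\sum_i\alpha_iu_iu_i^T\Big\|^2=2\sum_i\alpha_i(\alpha_i-A_{ii})=2\sum_{k<p'}(\alpha_k-\alpha_{k+1})\Delta_k\le2\max_k\Delta_k.$$

Set $f(s_i)=1-\alpha_i$ for $i\le d$. At most $r$ indices remain, so it suffices to prove $\Delta_k\le Cr\log\rho$. As $\Delta_k\le\min(k,p'-k)$, we may assume $4r\le k\le d-3r$.

**Step 2: two consequences of (a).** Differentiating (a) along rotations of $\mathcal C^\perp$ shows that the compression of $[A,S]=AS-SA$ to $\mathcal C^\perp$ vanishes. Hence $\mathrm{rank}[A,S]\le2r$. Taking $O=I-2ww^T$ in (a) gives
$$w^TASw\ge(w^TAw)(w^TSw)\qquad(w\perp\mathcal C,\ \|w\|=1).\tag{A.2}$$

Put $t=(s_{k-r}+s_{k+r})/2$ and $g=(s_{k-r}-s_{k+r})/2$. Let $\mathcal W$ be spanned by the $u_i$ with $r\le i\le k-r$ or $i\ge k+r$. Its codimension is at most $3r$. The restriction $T$ of $S-tI$ to $\mathcal W$ satisfies $gI\preceq|T|\preceq s_rI$. Its positive and negative spectral projections $P_\pm$ both have rank greater than $r$.

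On $\mathcal W\cap\mathcal C^\perp$, the form $Q_2(w)=w^TTw$ therefore takes both signs. By (A.2), $Q_1(w)=w^TATw$ is nonnegative wherever $Q_2(w)=0$. Finsler's lemma gives a real $\mu$ with $Q_1\ge\mu Q_2$ on this subspace.

Here is the proof of that lemma. If $Q_2(u)=1=-Q_2(v)$, then $x\mapsto Q_2(u+xv)$ has two roots with product $-1$. A positive combination of the values of $Q_1$ at these roots gives $Q_1(u)+Q_1(v)\ge0$. Any $\mu$ between $\sup_v\{-Q_1(v)\}$ and $\inf_uQ_1(u)$ will do.

Let $U$ be the compression of $A-\mu I$ to $\mathcal W$. We have shown that $UT+TU$ has at most $r$ negative eigenvalues and that $\mathrm{rank}[U,T]\le2r$.

**Step 3: replacing $T$ by its sign.** Put $J=P_+-P_-$. For $\eta>0$, put $G=(T-i\eta I)^{-1}$ and $\Phi_\eta=G+G^*$. Then $\int_0^\infty\Phi_\eta\,d\eta=\pi J$, and
$$\int_0^\infty\|\Phi_\eta\|_{op}\,d\eta\le\int_0^\infty\min\Big(\frac2g,\frac1\eta,\frac{2s_r}{\eta^2}\Big)d\eta\le4+\log(2\rho).$$

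The matrix
$$U\Phi_\eta+\Phi_\eta U=G^*(UT+TU)G+G(UT+TU)G^*$$
has at most $2r$ negative eigenvalues. Also $\mathrm{rank}[U,\Phi_\eta]\le4r$, because $[U,G]=-G[U,T]G$. The trace norm and the trace of the negative part are subadditive, so integration yields
$$2\,\mathrm{tr}(UJ+JU)_-+\|[U,J]\|_1\le Cr\|U\|_{op}\log\rho.$$

Moreover,
$$2\|U\|_1=2\|UJ\|_1\le\|UJ+JU\|_1+\|[U,J]\|_1=2\,\mathrm{tr}(UJ)+2\,\mathrm{tr}(UJ+JU)_-+\|[U,J]\|_1.$$
Therefore
$$\mathrm{tr}\,U_+-\mathrm{tr}(P_+U)=\tfrac12\{\|U\|_1-\mathrm{tr}(UJ)\}\le Cr\|U\|_{op}\log\rho.\tag{A.3}$$

**Step 4: the bound on $\Delta_k$.** If $-1\le\mu\le2$, then $\|A-\mu I\|_{op}\le2$. Cauchy interlacing gives
$$\Delta_k\le\mathrm{tr}(A-\mu I)_+-\sum_{i\le k}(A_{ii}-\mu)\le\mathrm{tr}\,U_+-\mathrm{tr}(P_+U)+10r,$$
and (A.3) applies.

If $\mu>2$, then $U\preceq-\frac12\|U\|_{op}I$. So (A.3) forces $\mathrm{rank}P_+\le Cr\log\rho$, and $\Delta_k\le k\le Cr\log\rho$. If $\mu<-1$, the same argument bounds $\mathrm{rank}P_-$, and hence $p'-k$. ∎

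### A.2 Spacing of the sample eigenvalues

From now on $r=2q+h+2$. Let $z\sim N_p(0,D)$ be an additional error vector, independent of the data given the parameter. Put $S'=S+zz^T$.

**Lemma A.2.** *Under (B1), both $S$ and $S'$ satisfy (A.1) with a random $\rho\ge e$ such that*
$$(E\log^2\rho)^{1/2}\le C\log\{2+\kappa(n+p)/r\},$$
*where $C$ is absolute.*

*Proof.* The nonzero eigenvalues of both matrices are almost surely simple. Let $d=\min(p,n-h)$. If $d<2r$, condition (A.1) is empty for both. Otherwise put $w_k=s_{k-r+1}-s_{k+r}$ for $r\le k\le d-r$, and $w=\min_kw_k$.

Since $BX_1$ has rank at most $q$, we have $s_{q+1}\le\|\mathcal E\|_{op}^2$. By interlacing, $\rho=e+\|\mathcal E\|_{op}^2/w$ serves for both matrices.

Given the eigenvectors, the density of $s_1>\dots>s_d>0$ is proportional to
$$\prod_is_i^{(|p-n+h|-1)/2}\prod_{i<j}(s_i-s_j)\exp\Big(-\frac12\sum_is_i\,u_i^T\Sigma_{11}^{-1}u_i\Big).$$
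For the singular case see Uhlig (1994).

Adding $t>0$ to $s_1,\dots,s_k$ maps the ordered cone injectively into itself. The resulting density ratio therefore has expectation at most one. Using $\Sigma_{11}^{-1}\preceq I$ and $t/s_i\le t/(s_i-s_d)$, this ratio is at least
$$e^{-tp/2}\prod_{i\le k<j\le d}\Big(1+\frac t{s_i-s_j}\Big)^{1/2}\ge e^{-tp/2}(t/w_k)^{r^2/2}.$$

Take $t=r^2/p$ and sum over $k$ to get $E\{r^2/(pw)\}^{r^2/2}\le pe^{r^2/2}$. As $4\le r\le p$,
$$(Ew^{-2})^{1/2}\le e\,p^{1+2/r^2}/r^2\le Cp^2/r^3.$$
Hence $E\rho\le e+C\kappa(n+p)p^2/r^3$. The claim follows because $\log^2$ is concave on $[e,\infty)$. ∎

### A.3 Proof of Theorem 2.1

We use the classical reduction to a Haar prior (Eaton, 1989). Replace $(D,B)$ by $(\Gamma D\Gamma^T,\Gamma B)$, with $\Gamma$ uniform on the orthogonal group, and keep the notation $(D,B)$. This changes neither $R$ nor $R_h^{or}$.

Let $\mathcal F=\sigma(Y,X,B)$ and $\bar\Theta=E[\Theta\mid\mathcal F]$. Every $\mathcal F$-measurable $\delta$ satisfies
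$$E\|\delta-\Theta\|^2\ge E\|\bar\Theta-\Theta\|^2\ge E\|(1-\mathcal P)(\bar\Theta-\Theta)\|^2=pR_h^{or}(\omega;\Theta)-E\|\bar\Theta-\mathcal P\bar\Theta\|^2.\tag{A.4}$$

Let $\pi_B$ be the law of $D$ given $B$. It is invariant under conjugation by every orthogonal $O$ with $OB=B$. Put $W=\mathcal E\mathcal E^T$. Since $\det D$ is constant, the posterior of $D$ is
$$\mathcal Z(W)^{-1}e^{-\mathrm{tr}(D^{-1}W)/2}\,\pi_B(dD),$$
where $\mathcal Z$ is the normalizing constant.

Let $M=E[D^{-1}\mid\mathcal F]$, and let $\mathcal C$ be spanned by the columns of $B$, $Y_1X_1^T$ and $Y_2$. Then $\dim\mathcal C\le r$, and the range of the symmetric matrix $W-S$ lies in $\mathcal C$. For $O$ fixing $\mathcal C$ pointwise, it follows that
$$OWO^T-W=OSO^T-S,\qquad\mathcal Z(OWO^T)=\mathcal Z(W).$$

Jensen's inequality now gives
$$1=E\big[e^{-\mathrm{tr}\{D^{-1}(OSO^T-S)\}/2}\mid\mathcal F\big]\ge e^{-\mathrm{tr}\{M(OSO^T-S)\}/2},$$
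which is condition (a). If $OSO^T=S$, the posterior is invariant under conjugation by $O$, which gives (b).

Lemmas A.1 and A.2 yield
$$E\|M-\mathcal PM\|^2\le Cr\log\{2+\kappa(n+p)/r\}.$$
With (A.4), this proves the theorem for $D^{-1}$. The matrix $D^{-1}-\Sigma_{11}^{-1}$ has rank at most $q$ and operator norm at most one. The two posterior means thus differ by at most $\sqrt q$ in Frobenius norm, and the result for $\Sigma_{11}^{-1}$ follows. ∎

### A.4 Proof of Theorem 2.2

The preceding argument works because $D^{-1}$ is the natural parameter. To reach $D$, we apply it after observing $z$ and use $E[zz^T\mid D]=D$.

**Lemma A.3.** *Under (B1) and (B2), $H=\bar D-\mathcal P\bar D$ satisfies $E\|H\|^2\le Cp\,\varepsilon_h$.*

*Proof.* Since $\|H\|^2\le\kappa^2p$, we may assume that $p$ is large and $q\le n/4$.

**Step 1: one more observation.** Let $M'=E[D^{-1}\mid\mathcal F,z]$. Section A.3 applies to $(M',S')$ with the same $\mathcal C$. It gives an $(\mathcal F,z)$-measurable $f$, of total variation at most two, with $\|M'-f(S')\|^2\le Cr\log\rho$.

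Let the columns of $X_\perp$ be an orthonormal basis of $\ker X_1$, and put $Z=(Y_1X_\perp,z)$. Given $(\Gamma,X,Y_2,Y_1X_1^T)$, the matrix $Z$ has $m=n-h-q+1\ge n/4$ independent $N_p(0,D)$ columns. Let $\mathcal H$ be generated by these conditioning variables and $ZZ^T$.

The objects $S'$, $M'$ and $f$ are $\mathcal H$-measurable. Given $\mathcal H$, the vector $z$ is distributed as $Z_0v$, where $Z_0$ is a fixed $p\times m$ matrix with $Z_0Z_0^T=ZZ^T$ and $v$ is uniform on the unit sphere. Hence
$$E\|\{M'-f(S')\}z\|^2\le m^{-1}E\big[\|M'-f(S')\|^2\|Z\|_{op}^2\big]\le Cp\,\varepsilon_h.\tag{A.5}$$

**Step 2: the spectral measure of $z$.** For an interval $\mathcal I$, put $\nu(\mathcal I)=z^T1_{\mathcal I}(S')z$ and $\nu_0(\mathcal I)=z^T1_{\mathcal I}(S)z$. Let $\ell=\lceil200\log p\rceil$ and $L=\sup_t\nu([t,t+\ell])/\ell$. We claim that $EL^2\le C$. The argument is in the spirit of the eigenvalue counting bound of Erdős, Schlein and Yau (2009).

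Let $\mathcal I$ have length $\ell$ and midpoint $t$. Put $\zeta=t+i\ell$ and $a=1+z^T(S-\zeta I)^{-1}z$. Then $z^T(S'-\zeta I)^{-1}z=1-1/a$, whose imaginary part is at most $1/\mathrm{Im}\,a$. Thus
$$\nu(\mathcal I)\nu_0(\mathcal I)\le4\ell^2.$$

Fix ordered eigenbases of $S$ and $S'$. By chi-square tail bounds, the following statements hold outside an event of probability $O(p^{-10})$.

- The projection of $z$ on any $\ell$ consecutive eigenvectors of $S$ has squared norm at least $\ell/2$. Indeed, given $(S,D)$, this squared norm stochastically dominates $\chi^2_\ell$.
- The projection of $z$ on any $\ell$ consecutive eigenvectors of $S'$ has squared norm at most $C\ell$. Indeed, given $\mathcal H$, this squared norm is stochastically dominated by $\|Z\|_{op}^2\,\mathrm{Beta}(\ell/2,(m-\ell)/2)$.

If $\mathcal I$ contains at least $\ell$ eigenvalues of $S$, then $\nu_0(\mathcal I)\ge\ell/2$, so $\nu(\mathcal I)\le8\ell$. Otherwise it contains at most $\ell$ eigenvalues of $S'$, so $\nu(\mathcal I)\le C\ell$. On the exceptional event use $L\le\|z\|^2$. This proves the claim.

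**Step 3: from $S'$ to $S$.** On the spectrum of $S'$, write $f(s)=c_0+\sum_jc_j1\{s>t_j\}$ with $\sum_{j\ge1}|c_j|\le2$. Obtain $\tilde f$ by replacing each step with a linear ramp on $[t_j,t_j+\ell]$. Then
$$\|\{f(S')-\tilde f(S')\}z\|^2\le4\ell L.\tag{A.6}$$

Let $\tilde f[s,\lambda]$ be the divided difference, equal to the right derivative when $s=\lambda$. Spectral projections $P$ of $S$ at $s$ and $P'$ of $S'$ at $\lambda$ satisfy $(\lambda-s)PP'=Pzz^TP'$. Multiplying by $\tilde f[s,\lambda]$ and summing gives
$$\tilde f(S')z=\psi(S)z,\qquad\psi(s)=\tilde f(s)+\int\tilde f[s,\lambda]\,\nu(d\lambda).$$

For a ramp on an interval $\mathcal I$, the divided difference is a nonnegative unimodal function of $s$, bounded by $\{\ell+\mathrm{dist}(\lambda,\mathcal I)\}^{-1}$. Summing over $\mathcal I$ and the $p$ adjacent intervals of length $\ell$ on each side,
$$\int\frac{\nu(d\lambda)}{\ell+\mathrm{dist}(\lambda,\mathcal I)}\le CL\log p+\|z\|^2/p.$$

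Together with (A.5) and (A.6), this gives an $(\mathcal F,z)$-measurable $\psi$ such that
$$M'z=\psi(S)z+\xi,\qquad E\|\xi\|^2\le Cp\,\varepsilon_h,\qquad E\,\mathrm{TV}(\psi)^2\le C\log^2p.\tag{A.7}$$
Here TV denotes total variation.

**Step 4: inverting $\psi$.** Let $\chi_0$ equal one on $(-\infty,1/(4\kappa)]$, equal zero on $[1/(2\kappa),\infty)$, and be linear in between. Put $\eta_0(x)=\{1-\chi_0(x)\}/x$, with $\eta_0(0)=0$. Both functions are bounded and Lipschitz. Write $\Psi=\psi(S)$, $\chi=\chi_0(\Psi)$ and $\eta=\eta_0(\Psi)$. Then
$$\chi+\Psi\eta=I,\qquad\Psi\chi\preceq\chi/(2\kappa).$$

Put $\tilde H=\sum_j\|P_jH\|(\mathrm{tr}P_j)^{-1/2}P_j$. Then $\|\tilde H\|=\|H\|$. The Cauchy–Schwarz inequality gives $\mathrm{tr}(\chi HD)\le\kappa\,\mathrm{tr}(\chi\tilde H)$.

Let $\Xi$ be the maximum of $|z^TAz-\mathrm{tr}(AD)|$ over the matrices
$$A=A_1\,1_{(-\infty,t]}(S)\,A_2,\qquad A_1\in\{I,D^{-1}\},\quad A_2\in\{H,\tilde H\},\quad t\in\mathbb R.$$
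At most $4p$ of these are nonzero. Given $(\mathcal F,D)$, each centred Gaussian quadratic form has $L^k$ norm at most $Ck\|H\|$. Hence $E\Xi^2\le C\log^2p\;E\|H\|^2$.

Summation by parts shows that, for $g\in\{\chi,\eta\}$,
$$|z^TA_1gA_2z-\mathrm{tr}(A_1gA_2D)|\le C\{1+\mathrm{TV}(\psi)\}\,\Xi.$$
This inequality holds pointwise, so the dependence of $g$ on $z$ is harmless.

Conditioning on $(\mathcal F,z)$ and using (A.7), we also have
$$E\,z^TD^{-1}gA_2z=E\,(\Psi z+\xi)^TgA_2z,\qquad E\|A_2z\|^2\le\kappa E\|H\|^2.$$
Put $\Upsilon=C(p\,\varepsilon_h\,E\|H\|^2)^{1/2}$. The last two displays and the Cauchy–Schwarz inequality give
$$|E\,z^TgA_2z-E\,\mathrm{tr}(gA_2D)|\le\Upsilon,\qquad|E\,z^T\Psi gA_2z-E\,\mathrm{tr}(gA_2)|\le\Upsilon.$$

The matrices $\Psi$, $\chi$ and $\tilde H$ commute, and $\chi\tilde H\succeq0$. Therefore
$$E\,\mathrm{tr}(\chi\tilde H)\le E\,z^T\Psi\chi\tilde Hz+\Upsilon\le\frac1{2\kappa}E\,z^T\chi\tilde Hz+\Upsilon\le\frac12E\,\mathrm{tr}(\chi\tilde H)+2\Upsilon.$$
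Thus $E\,\mathrm{tr}(\chi\tilde H)\le4\Upsilon$.

Finally, $\mathrm{tr}(\eta H)=0$ because $\mathcal PH=0$. Hence
$$E\|H\|^2=E\,\mathrm{tr}(HD)=E\,z^T\chi Hz+E\,z^T\Psi\eta Hz\le(4\kappa+2)\Upsilon.$$
This implies $E\|H\|^2\le Cp\,\varepsilon_h$. ∎

Lemma A.3 and (A.4) prove the first inequality of Theorem 2.2.

For the second, define $S_q$ as in Section 3 for general $h$, keeping all eigenvalues if $q>p$. Define $V_h$ by
$$\frac S{n-h}=F+V_h+\frac{\mathcal E_1\mathcal E_1^T}{n-h}.$$
Both $V_h$ and $F+V_h$ have rank at most $2q$. A Gaussian moment calculation gives
$$E\|V_h\|^2=\frac{(\mathrm{tr}F)^2+\mathrm{tr}F^2+2\,\mathrm{tr}F\,\mathrm{tr}D+2\,\mathrm{tr}(FD)}{n-h}\le Cp(\tau+\tau^2).\tag{A.8}$$

The matrix $S_q-F-V_h$ has rank at most $3q$. It is the difference of $\mathcal E_1\mathcal E_1^T/(n-h)$ and $S/(n-h)-S_q$, each of which has operator norm at most $\|\mathcal E_1\|_{op}^2/(n-h)$. Hence
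$$E\|S_q-F-V_h\|^2\le Cq,\qquad E\|S_q-F\|^2\le C\{q+p(\tau+\tau^2)\}.\tag{A.9}$$

The posterior mean of $\Sigma_{11}$ is $\bar D+F$, and $\|F-\mathcal PF\|\le\|F-S_q\|$. Now (A.4), Lemma A.3 and (A.9) complete the proof. ∎

### A.5 Proofs of Theorem 3.1 and Theorem 3.2(i)

Write $\hat\Sigma^\circ=S_q+Q\mathcal P\Sigma_{11}+\mathcal N$. Given $(X_1,Y_1)$, the term $\mathcal N$ has mean zero, and its expected squared norm is at most
$$\frac2h\|Q\Sigma_{11}Q\|^2\le\frac4h\big(\kappa^2p+\|F-S_q\|^2\big).$$

By orthogonality,
$$\|\hat\Sigma^\circ-\Sigma_{11}\|^2=\|\Sigma_{11}-\mathcal P\Sigma_{11}\|^2+\|(I-Q)\mathcal P(S_q-\Sigma_{11})\|^2+\|\mathcal N\|^2.$$
The middle term is at most $2\|S_q-F\|^2+2q\kappa^2$. Since $1/h\le C\varepsilon_h$, Theorem 3.1 follows from (A.9) and Theorem 2.2.

Now fix $q$ and assume (B3). We have $\|QBX_1\|_{op}\le\|QY_1\|_{op}+\|\mathcal E_1\|_{op}\le2\|\mathcal E_1\|_{op}$. Also $F\preceq BX_1X_1^TB^T/\lambda$, where $\lambda$ is the least eigenvalue of $\Sigma_{22}^{-1/2}X_1X_1^T\Sigma_{22}^{-1/2}$. Inverse Wishart moments give $E\lambda^{-2}=O(n^{-2})$, and $\lambda$ is independent of $\mathcal E_1$. So $E\|QFQ\|^2=O(1)$.

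By (A.9), the term in braces in
$$\hat\Sigma^\circ-\Sigma_{11}=V_h-(D-\mathcal PD)+\mathcal N+\{S_q-F-V_h-(I-Q)\mathcal PD+\mathcal P(QFQ)\}$$
has expected squared norm $O(1)$. The term $\mathcal N$ is uncorrelated with the others, and $E\|\mathcal N\|^2=O(\sqrt p)$. Finally, $|\mathrm{tr}\{V_h(D-\mathcal PD)\}|\le\kappa\sqrt{2q}\,\|V_h\|$. Thus
$$E\|\hat\Sigma^\circ-\Sigma_{11}\|^2=E\|V_h\|^2+pR_h^{or}(\omega;D)+O(\sqrt p),$$
and (A.8) gives (i). ∎

### A.6 Proof of Theorem 3.2(ii)

We use score identities of van Trees and Cramér–Rao type. See Gill and Levit (1995) and, for their use with equivariance, Wahl (2021).

After a linear change of $x$, assume $\Sigma_{22}=I$, so that $\|B\|^2\le\kappa p$. Below, $F$, $\Sigma_{11}$ and $E$ refer to $\omega_K$, while $\bar E$ also averages over $K\sim\pi$. Put $\Delta=\delta-\Sigma_{11}$. We may assume $\bar E\|\Delta\|^2=O(p)$, since $R^*$ is bounded.

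Let $\Pi$ be the projection onto the column space of $B$, and let $\Pi^\perp=I-\Pi$. Write $V_0=V'+V''$, where
$$V'=B(XX^T/n-K^{-1})B^T,\qquad V''=(BX\mathcal E^T+\mathcal EX^TB^T)/n.$$
Since $\Pi^\perp V_0\Pi^\perp=0$,
$$\|\Delta\|^2\ge\|\Pi^\perp(\delta-D)\Pi^\perp\|^2+2\,\mathrm{tr}(\Delta V_0)-\|V_0\|^2.\tag{A.10}$$

**The first term.** For each $K$, use the Haar prior of Section A.3, under which $\Pi$ is $\mathcal F$-measurable. By (A.4) and Lemma A.3, the expectation of the first term is at least
$$E\|\Pi^\perp(\bar D-D)\Pi^\perp\|^2\ge E\|\bar D-D\|^2-2q\kappa^2\ge pR_h^{or}(\omega_K;D)-O(\sqrt p\log p).$$

**The term with $V'$.** If $\phi_K$ is the density of the data, then $V'=-\frac2nB(\nabla_K\log\phi_K)B^T$. On symmetric matrices, the vector field $K\mapsto B^T\Delta B$ has divergence $\frac12\{(\mathrm{tr}F)^2+\mathrm{tr}F^2\}$. Integration by parts in $K$ gives
$$\bar E\,\mathrm{tr}(\Delta V')=\frac1n\bar E\{(\mathrm{tr}F)^2+\mathrm{tr}F^2\}+\frac2n\bar E\,\mathrm{tr}(B^T\Delta B\,\nabla\log\pi).$$
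The last term is $O(\sqrt p)$ by the Cauchy–Schwarz inequality.

**The term with $V''$.** Fix $K$ with finite risk, and put $\bar\delta=E\delta$. For a skew matrix $Z$, rotating the parameter by $e^{tZ}$ changes the mean of $\delta$ to $e^{tZ}\bar\delta e^{-tZ}$. The Gaussian likelihood ratio is differentiable in $L^2$ at $t=0$, so
$$E[\delta\,\sigma_Z]=Z\bar\delta-\bar\delta Z,\qquad\sigma_Z=\mathrm{tr}(D^{-1}ZY\mathcal E^T),\qquad E\sigma_Z=0.$$

By the singular value decomposition, $BX=\sum_ab_aX_a$. Here the $b_a$ are nonzero orthogonal vectors, and the rows $X_a$ are orthonormal combinations of the rows of $X$. Let $(w_j)$ be an orthonormal basis of $\ker(B^TD)$. Put
$$P=\sum_jw_jw_j^T,\qquad Z_{aj}=(Dw_jb_a^T-b_aw_j^TD)/\|b_a\|^2.$$

Then $Z_{aj}BX=Dw_jX_a$, and hence
$$\sigma_{Z_{aj}}=w_j^T\mathcal EX_a^T+\mathrm{tr}(D^{-1}Z_{aj}\mathcal E\mathcal E^T).$$
The last summand has mean zero and variance $O(n/\|b_a\|^2)$. Since $I-P$ has rank at most $q$,
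$$\|b_a\|^2\,E\Big\|\mathcal EX_a^T-\sum_j\sigma_{Z_{aj}}w_j\Big\|^2=O(np).$$

We have $\mathrm{tr}(\Delta V'')=\frac2n\sum_ab_a^T\Delta\,\mathcal EX_a^T$. Up to an error $O((E\|\Delta\|^2)^{1/2})$, its expectation is therefore
$$\frac2n\sum_{a,j}w_j^T(Z_{aj}\bar\delta-\bar\delta Z_{aj})b_a=\frac2n\big\{\mathrm{tr}(PD)\,\mathrm{tr}(\Pi\bar\delta)-\mathrm{tr}(\Pi PD\bar\delta)-\mathrm{rank}(B)\,\mathrm{tr}(P\bar\delta D)\big\}.$$
The right side is $\frac2n\mathrm{tr}D\,\mathrm{tr}F+O(1+\|\bar\delta-F\|)$, and $\|\bar\delta-F\|\le\kappa\sqrt p+(E\|\Delta\|^2)^{1/2}$.

Average over $K$, add the term with $V'$, and compare with (A.8). This gives $\bar E\,\mathrm{tr}(\Delta V_0)=\bar E\|V_0\|^2+O(\sqrt p)$. Substitution in (A.10) proves (ii). ∎

### A.7 Proof of Theorem 4.1

The upper bound follows from Theorems 2.1 and 2.2 with $h=0$.

For the lower bound we may assume $q\le c_0p$, with a small constant $c_0$. Otherwise we use $\lfloor c_0p\rfloor$ factors and give the rest zero loadings.

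Take the model (4.1), and put $\Pi_0=\Pi-(q/p)I$. Each target has the form $\Theta=aI+b\Pi_0$ with $|b|\ge\theta/6$. Let $\hat\Pi$ be the projection onto the column space of $G=YX^T/n$, and put $\hat\Pi_0=\hat\Pi-(q/p)I$. Define the equivariant estimator
$$\delta=aI+b\gamma\hat\Pi_0,\qquad\gamma=E\,\mathrm{tr}(\Pi_0\hat\Pi_0)/\|\Pi_0\|^2.$$
Since $\|\hat\Pi_0\|=\|\Pi_0\|$,
$$p\{R_0^{or}(\omega;\Theta)-R(\omega,\delta;\Theta)\}=b^2\{\gamma^2\|\Pi_0\|^2-E\|\mathcal P\Pi_0\|^2\}.\tag{A.11}$$

From $\hat\Pi\succeq GG^T/\|G\|_{op}^2$ and $EG=B$, we get
$$E\,\mathrm{tr}(\Pi\hat\Pi)\ge\frac{(E\|\Pi G\|)^2}{E\|G\|_{op}^2}\ge cq.$$
As $\mathrm{tr}(\Pi_0\hat\Pi_0)=\mathrm{tr}(\Pi\hat\Pi)-q^2/p$, a small $c_0$ gives $\gamma^2\|\Pi_0\|^2\ge c_1q$. The constant $c_1$ does not depend on $\theta$.

To bound the other term, let $\mathbb P_0$ be the law of $Y$ with $N_p(0,2I)$ columns. The relative entropy of the true law of $Y$ with respect to $\mathbb P_0$ is at most $nq\theta^2$. Under $\mathbb P_0$, the eigenbasis $U$ of $S$ can be taken uniform on $SO(p)$, and
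$$\|\mathcal P\Pi_0\|\le g(U):=\|\mathrm{diag}(U^T\Pi_0U)\|.$$

The function $g$ is 2-Lipschitz, and the variance of a beta variable gives $E_0g^2\le2q/p$. Concentration on $SO(p)$ gives $\mathbb P_0(g\ge E_0g+t)\le e^{-cpt^2}$ for $p\ge3$ (Meckes, 2019, Theorem 5.17). Thus $\log E_0e^{c_2pg^2}\le Cq$ for an absolute $c_2>0$.

The variational formula for relative entropy now yields
$$c_2p\,E\|\mathcal P\Pi_0\|^2\le nq\theta^2+Cq.$$
For a small constant $\theta$ and large $p$, this makes $E\|\mathcal P\Pi_0\|^2\le c_1q/2$. Then (A.11) is at least $cq$. ∎

## References

- Abadir, K. M., Distaso, W. and Žikeš, F. (2014). Design-free estimation of variance matrices. *J. Econometrics*, 181.
- Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38.
- Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.
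- Ding, X., Li, Y. and Yang, F. (2024). Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. arXiv:2404.14751.
- Eaton, M. L. (1989). *Group Invariance Applications in Statistics*. IMS.
- Erdős, L., Schlein, B. and Yau, H.-T. (2009). Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices. *Ann. Probab.*, 37.
- Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *J. R. Stat. Soc. B*, 75.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.
- Ikeda, Y. and Kubokawa, T. (2015). Improved linear shrinkage estimators of large structured covariance matrices. *RIMS Kôkyûroku*, 1954.
- Karamikabir, H. and Arashi, M. (2026). Restricted nonlinear shrinkage of high-dimensional residual covariance matrices in multivariate regressions. arXiv:2607.20576.
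- Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Ann. Statist.*, 44, 928–953.
- Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, 151.
- Ledoit, O. and Wolf, M. (2020). Analytical nonlinear shrinkage of large-dimensional covariance matrices. *Ann. Statist.*, 48.
- Li, Q., Cheng, G., Fan, J. and Wang, Y. (2018). Embracing the blessing of dimensionality in factor models. *J. Amer. Statist. Assoc.*, 113.
- Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.
- Uhlig, H. (1994). On singular Wishart and singular multivariate beta distributions. *Ann. Statist.*, 22.
- Wahl, M. (2021). Van Trees inequality, group equivariance, and estimation of principal subspaces. Preprint.
- Yekutieli, D., Xiang, D., Wallin, J. and Bogdan, M. (2026). Hierarchical Bayesian estimation of covariance matrices. arXiv:2606.24751.
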